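\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{float}
\usepackage{amsmath,amssymb,amsthm}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\textbf{\Large Differentially Private Distributed Constrained
Optimization:\\ An Elementary Analysis}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a resource is allocated by a distributed algorithm, the signals that
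coordinate the users can reveal their constraints. Han, Topcu, and Pappas
showed that projected gradient descent becomes differentially private if these
signals carry noise proportional to the sensitivity of the projection onto the
constraints. They also bounded the resulting suboptimality and, for electric
vehicle charging, the sensitivity itself. The last bound takes up most of
their analysis: it is obtained by differentiating the optimality conditions,
controlling the degenerate parameter values, and integrating along a path. We
replace these steps by a single exchange of charge between two time slots. The
argument uses no Lagrange multipliers and no intermediate problems, and it
also gives the exact value of the sensitivity. We prove the privacy and
suboptimality theorems directly as well, so that the full guarantee follows
from basic properties of the Euclidean projection.
\end{abstract}

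\section{Introduction}

A large fleet of electric vehicles (EVs) can be scheduled without solving one
large problem at a central server. The server announces a price-like signal,
every vehicle adjusts its own charging profile, and the process is
repeated~\cite{gan}. The signal is computed from the profiles, however, and
the profiles reflect when each owner is at home and how much the vehicle has
been driven. Anyone who listens to the server may therefore learn about
individual owners.

\emph{Differential privacy}~\cite{dmns} limits such inference by requiring
that no single user have much influence on the distribution of what is
announced. Han, Topcu, and Pappas~\cite{htp} designed a distributed algorithm
with this property for problems in which the constraints are private. Their
main result has three parts (Theorems~6--8 of~\cite{htp}; we use the numbering
of the arXiv version). The algorithm is $\epsilon$-differentially private when
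its noise is scaled to the \emph{sensitivity} $\Delta$ of a projection; its
expected suboptimality is bounded in terms of $\Delta/\epsilon$; and for EV
charging one may take
\[
\Delta=2\delta r+\delta E,
\]
where $\delta r$ and $\delta E$ are the changes in rate limits and energy
demand that are to be hidden.

The difficulty lies in the third part. Its proof in~\cite{htp} applies
Fiacco's theorem~\cite{fiacco} to differentiate the primal and dual solutions
of the projection problem. That theorem needs strict complementary slackness,
so the proof goes on to show that this condition fails only finitely often
along a chosen path, invokes continuity of the solution, and integrates. This
is done once for the demand and once for the rate limits, and it takes four
lemmas and two propositions.

\paragraph*{Contributions}

We give a self-contained proof of all three parts at full strength. The main
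simplification is in the sensitivity bound. Consider the projections of one
point onto two charging sets. If each exceeded the other in some time slot by
more than the change in the rate limit there, the two could trade charge, and
one of them would move closer to the point. Hence their difference is bounded
on one side, and the energy constraint bounds it on the other. This
observation replaces the six intermediate results and the theory behind them.
It also shows that the exact sensitivity is
$\sqrt{(\delta r)^{2}+(\delta r+\delta E)^{2}}$.

For the other two parts we shorten known arguments and claim no new method.
Privacy follows from the one-step recursion of~\cite{htp} and one ratio of
densities, which takes the place of the Laplace mechanism and the adaptive
composition theorem. Suboptimality follows from a standard telescoping sum and
the fact that the last averaging weight is the largest. This removes the
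appeal to Shamir and Zhang~\cite{sz} and makes the constant explicit.

\paragraph*{Related work}

Exchange arguments are classical in resource allocation. Moving two points
toward each other along the same pair of coordinates is the operation that
defines M-convexity~\cite{murota}, and Granot and Veinott~\cite{gv} use cycles
to compare optimal network flows for different parameters. The closest result
we know is due to Harks, Klimm, and Peis~\cite[Theorem~3.5]{hkp}. For
separable convex minimization over integral polymatroids, they bound the
$\ell_{1}$-change of a minimizer by twice the change in the cost parameters
plus the change in the demand. They vary the parameters one unit at a time,
verify optimality after each step by a case analysis, and conclude by
induction. Our sets are continuous and more special, and we compare the two
solutions in one step.

The projection onto a charging set is known to be a shifted and clipped copy
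of the projected point~\cite[Theorem~3.8]{am}; see also~\cite{wl}. Our
Lemma~\ref{lem:exchange} can also be deduced from that formula by comparing
the two shifts, but the exchange makes it unnecessary to derive the formula.

In the privacy literature, Raskhodnikova and Smith~\cite{rs} prove an
$\ell_{1}$-stability bound for a quadratic program over a flow polytope that
depends on a private graph. Dobbe et al.~\cite{dobbe} treat private objectives
and constraints together, and estimate the sensitivity of general quadratic
programs by sampling. We are not aware of an earlier short proof of the
sensitivity bound of~\cite{htp}.

The density computation that we use is the one by which Dwork et
al.~\cite{dmns} analyze Laplace noise. The telescoping sum is that of
Zinkevich~\cite{zinkevich}. Averaging with increasing weights is analyzed
in~\cite{sz} and by Guo, Yan, and Yang~\cite{gyy}.

\paragraph*{Paper organization}

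Sections~\ref{sec:background} and~\ref{sec:formulation} fix the setting, and
Section~\ref{sec:overview} states the results. The two theorems that hold for
general constraints are proved in Section~\ref{sec:general}. The exchange
argument is in Section~\ref{sec:sensitivity}, and it can be read without
Section~\ref{sec:general}.

\section{Background: Distributed constrained optimization}
\label{sec:background}

\subsection{Notation}

We write $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and
inner product, $\norm{\cdot}_{1}$ for the $\ell_{1}$-norm, $e_{t}$ for the
$t$-th coordinate vector, and $\preceq$ for the coordinatewise order. Also,
$[n]=\{1,\dots,n\}$ and $u^{+}=\max\{u,0\}$.

For a nonempty closed convex set $\cC$, let $\Pi_{\cC}(z)$ be the point of
$\cC$ nearest to $z$. If $x=\Pi_{\cC}(z)$, then
\begin{equation}
\ip{x-z}{v}\geq0\quad\text{whenever }x+v\in\cC,\label{eq:opt}
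\end{equation}
because $\norm{x+hv-z}^{2}$ is minimized over $h\in[0,1]$ at $h=0$. If also
$x'=\Pi_{\cC}(z')$, adding two instances of~\eqref{eq:opt} gives
$\norm{x-x'}^{2}\leq\ip{z-z'}{x-x'}$, and hence
\begin{equation}
\norm{\Pi_{\cC}(z)-\Pi_{\cC}(z')}\leq\norm{z-z'}.\label{eq:nonexp}
\end{equation}

\subsection{Distributed constrained optimization}

Each of $n$ users holds a nonempty closed convex set $\cC_{i}\subset\R^{T}$ of
acceptable allocations. Together they wish to solve
\begin{equation}
\min_{r_{1},\dots,r_{n}}\ U\Bigl(\sum_{i=1}^{n}r_{i}\Bigr)\quad
\text{s.t.}\quad r_{i}\in\cC_{i},\ i\in[n].\label{eq:problem}
\end{equation}
The cost $U\colon\R^{T}\to\R$ is public, convex, and differentiable, with an
$L$-Lipschitz gradient. We call the optimal value $U^{*}$. In projected
gradient descent, a server broadcasts the gradient of $U$ at the current
total, and each user takes a step and projects onto its own set.

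\section{Problem formulation}\label{sec:formulation}

\subsection{Differential privacy}

The \emph{database} is $D=(\cC_{1},\dots,\cC_{n})$. A symmetric relation
$\cC\sim\cC'$ specifies which changes of one constraint set are to be hidden.
In~\cite{htp} it means that the parameters of the two sets are within a given
distance; the general results below hold for any such relation.

\begin{defn}[Differential privacy~\cite{dmns}]
Databases $D$ and $D'$ are \emph{adjacent} if they agree except possibly in
one entry $i$, where $\cC_{i}\sim\cC_{i}'$. A randomized map $M$ is
\emph{$\epsilon$-differentially private} if
\[
\mathbb{P}(M(D)\in\mathcal{R})\leq e^{\epsilon}\,
\mathbb{P}(M(D')\in\mathcal{R})
\]
for every adjacent pair and every measurable set $\mathcal{R}$.
\end{defn}

The map to be made private is the one that sends $D$ to the list of all
broadcasts. The amount of noise is governed by the \emph{sensitivity of the
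projection},
\begin{equation}
\Delta^{*}:=\sup_{\cC\sim\cC'}\ \sup_{z\in\R^{T}}
\norm{\Pi_{\cC}(z)-\Pi_{\cC'}(z)}.\label{eq:delta}
\end{equation}

\subsection{Example application: EV charging}

Here the coordinates are $T$ time slots. A vehicle with rate limits
$a\in\R^{T}$ and energy demand $b>0$ (written $\bar{r}_{i}$ and $E_{i}$
in~\cite{htp}) has the constraint set
\[
\cC(a,b):=\Bigl\{x\in\R^{T}\colon0\preceq x\preceq a,\ \sum_{t}x_{t}=b\Bigr\}.
\]
Only pairs $(a,b)$ for which this set is nonempty are considered.

\begin{defn}[Adjacency for EV charging]\label{def:ev}
Given $\delta r,\delta E\geq0$, we write $\cC(a,b)\sim\cC(a',b')$ if
\[
\norm{a-a'}_{1}\leq\delta r\quad\text{and}\quad|b-b'|\leq\delta E.
\]
\end{defn}

With a base load $d\in\R^{T}$ and $m=n/\gamma$ households, the cost is
\begin{equation}
U(y)=\tfrac{1}{2}\norm{d+y/m}^{2}.\label{eq:cost}
\end{equation}

\section{Overview of main results}\label{sec:overview}

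\subsection{Results for general constraints}

Algorithm~\ref{alg:dp} is the method of Han et al. Its noise scale is
\begin{equation}
\lambda:=\frac{K(K-1)L\Delta}{2\epsilon},\label{eq:lambda}
\end{equation}
where $K$ is the number of iterations. As in~\cite{htp}, the inputs other than
$D$, including the initial points, do not change when $D$ does.

\begin{algorithm}
\textbf{Input}: $D$, $U$, $L$, $K$, $\Delta\geq0$, $\epsilon>0$, $\eta\geq1$,
step sizes $\alpha_{k}$, and initial points $r_{i}^{(1)}=\hat{r}_{i}^{(1)}$.

\textbf{Output}: $\hat{r}_{i}^{(K+1)}$, held by user $i$.

For $k=1,\dots,K$:
\begin{enumerate}
\item The server samples $w_{k}\in\R^{T}$, independently of the past, with
density proportional to $e^{-\norm{w}/\lambda}$. If $k=1$ or $\lambda=0$, it
takes $w_{k}=0$ instead.
\item It broadcasts
$\hat{p}^{(k)}:=\nabla U\bigl(\sum_{i}r_{i}^{(k)}\bigr)+w_{k}$.
\item With $\theta_{k}:=(\eta+1)/(\eta+k)$, each user $i$ sets
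\begin{align*}
r_{i}^{(k+1)} & :=\Pi_{\cC_{i}}\bigl(r_{i}^{(k)}-\alpha_{k}\hat{p}^{(k)}\bigr),\\
\hat{r}_{i}^{(k+1)} & :=(1-\theta_{k})\hat{r}_{i}^{(k)}+\theta_{k}r_{i}^{(k+1)}.
\end{align*}
\end{enumerate}
\caption{Private distributed projected gradient descent~\cite{htp}.}
\label{alg:dp}
\end{algorithm}

\begin{thm}[{Privacy; \cite[Theorem~6]{htp}}]\label{thm:privacy}
If $\Delta\geq\Delta^{*}$, then the list
$(\hat{p}^{(1)},\dots,\hat{p}^{(K)})$ broadcast by Algorithm~\ref{alg:dp} is
$\epsilon$-differentially private.
\end{thm}

For the next result, let $\rho,G>0$ satisfy
$\sum_{i}\norm{r_{i}}^{2}\leq\rho^{2}$ and
$\norm{\nabla U(\sum_{i}r_{i})}\leq G$ at every feasible point
of~\eqref{eq:problem}, and put
\[
H:=\sqrt{n}\,(G+\sqrt{2}\,T\lambda).
\]
The statement in~\cite{htp} uses the smallest such bounds (if either is zero,
every feasible point is optimal) and leaves the numerical constant
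unspecified. Allowing upper bounds lets the step sizes be chosen from public
information.

\begin{thm}[{Suboptimality; \cite[Theorem~7]{htp}}]\label{thm:subopt}
With $\alpha_{k}=c/\sqrt{k}$ and $c=\rho/H$, the output of
Algorithm~\ref{alg:dp} satisfies
\begin{multline}
\E\,U\Bigl(\sum_{i}\hat{r}_{i}^{(K+1)}\Bigr)-U^{*}\\
\leq6\eta\sqrt{n}\,\rho\left(\frac{G}{\sqrt{K}}
+\frac{\sqrt{2}\,TK^{3/2}L\Delta}{2\epsilon}\right).\label{eq:subopt}
\end{multline}
\end{thm}

\subsection{Results for EV charging}

\begin{thm}[{Sensitivity; \cite[Theorem~8]{htp}}]\label{thm:sens}
For any nonempty $\cC=\cC(a,b)$ and $\cC'=\cC(a',b')$ and any $z\in\R^{T}$,
\[
\norm{\Pi_{\cC}(z)-\Pi_{\cC'}(z)}_{1}\leq2\norm{a-a'}_{1}+|b-b'|.
\]
In particular, $\Delta^{*}\leq2\delta r+\delta E$ under
Definition~\ref{def:ev}.
\end{thm}

By Theorems~\ref{thm:privacy} and~\ref{thm:sens}, the choice
$\Delta=2\delta r+\delta E$ makes the broadcasts in EV charging
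$\epsilon$-differentially private. The cost of this guarantee vanishes as the
fleet grows. Let $r_{\max}$ bound the norm of every point of every $\cC_{i}$,
and put $B:=\norm{d}+\gamma r_{\max}$.

\begin{cor}[{\cite[Corollary~9]{htp}}]\label{cor:ev}
Let $U$ be given by~\eqref{eq:cost}, and let $\Delta>0$. For a suitable choice
of $K$ and $c$, the left-hand side of~\eqref{eq:subopt} is at most
\[
6\eta\gamma r_{\max}(B+2\gamma)\left(\frac{T\Delta}{n\epsilon}\right)^{1/4}.
\]
\end{cor}

\section{Privacy and suboptimality of the distributed algorithm}
\label{sec:general}

\subsection{Proof that Algorithm~\ref{alg:dp} is $\epsilon$-differentially
private}

We fix a possible list of broadcasts and compare its likelihoods under two
databases.

\begin{IEEEproof}
(of Theorem~\ref{thm:privacy}) Let $D$ and $D'$ be adjacent, differing in
entry $i$. The first broadcast is the same constant $y_{1}$ for both. Fix
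$y=(y_{2},\dots,y_{K})$, and run step~3 on both databases with $y_{k}$ in
place of $\hat{p}^{(k)}$. Let $p_{k}$ and $p_{k}'$ be the resulting values of
$\nabla U(\sum_{j}r_{j}^{(k)})$. They are continuous functions of
$y_{1},\dots,y_{k-1}$.

Every user other than $i$ has the same iterates in the two runs. The two
iterates of user $i$ start together, and their distance grows by at most
$\Delta$ in each step, since \eqref{eq:nonexp} and~\eqref{eq:delta} give
\[
\norm{\Pi_{\cC_{i}}(z)-\Pi_{\cC_{i}'}(z')}\leq\norm{z-z'}+\Delta.
\]
Hence $\norm{p_{k}-p_{k}'}\leq(k-1)L\Delta$.

If $\lambda=0$, these bounds all vanish and the two databases produce the same
broadcasts. Otherwise, multiplying conditional densities shows that
$(\hat{p}^{(2)},\dots,\hat{p}^{(K)})$ has, under $D$, the density
\[
\phi(y)=A\exp\Bigl(-\frac{1}{\lambda}\sum_{k=2}^{K}\norm{y_{k}-p_{k}}\Bigr),
\]
where $A$ depends only on $T$, $K$, and $\lambda$. The density $\phi'$ under
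$D'$ has $p_{k}'$ in place of $p_{k}$. By the triangle inequality
and~\eqref{eq:lambda},
\[
\log\frac{\phi(y)}{\phi'(y)}
\leq\sum_{k=2}^{K}\frac{\norm{p_{k}-p_{k}'}}{\lambda}
\leq\frac{K(K-1)L\Delta}{2\lambda}=\epsilon.
\]
Integrating $\phi\leq e^{\epsilon}\phi'$ over an event completes the proof.
\end{IEEEproof}

\subsection{Suboptimality analysis}

Stack the iterates as $x_{k}=(r_{1}^{(k)},\dots,r_{n}^{(k)})$, and define
$\hat{x}_{k}$ in the same way. Let $\cX=\cC_{1}\times\dots\times\cC_{n}$ and
\[
f(r_{1},\dots,r_{n}):=U\Bigl(\sum_{i}r_{i}\Bigr)-U^{*}.
\]
The function $f$ is convex and is nonnegative on $\cX$, and $x_{k}\in\cX$ for
$k\geq2$. We first record the usual estimate for projected gradient
steps~\cite{zinkevich}.

\begin{lem}\label{lem:sum}
If $\alpha_{k}=c/\sqrt{k}$ with $c>0$, then
\[
\sum_{k=2}^{K+1}\E f(x_{k})\leq\bigl(2\rho^{2}/c+cH^{2}\bigr)\sqrt{K+1}.
\]
\end{lem}
\begin{IEEEproof}
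The computation is given in the Appendix.
\end{IEEEproof}

Because the terms of this sum are nonnegative, we need only an upper bound on
the averaging weights.

\begin{IEEEproof}
(of Theorem~\ref{thm:subopt}) We have $\theta_{1}=1$ and, for $k\geq2$,
\[
(1-\theta_{k})\theta_{k-1}=\frac{k-1}{\eta+k-1}\,\theta_{k}\leq\theta_{k}.
\]
By induction, $\hat{x}_{K+1}$ is a convex combination of
$x_{2},\dots,x_{K+1}$ in which no weight exceeds $\theta_{K}$. Moreover,
$\theta_{K}\leq2\eta/(K+1)$. Convexity and Lemma~\ref{lem:sum} with $c=\rho/H$
give
\[
\E f(\hat{x}_{K+1})\leq\theta_{K}\sum_{k=2}^{K+1}\E f(x_{k})
\leq\frac{6\eta\rho H}{\sqrt{K+1}}.
\]
Since $\lambda\leq K^{2}L\Delta/(2\epsilon)$, this implies~\eqref{eq:subopt}.
\end{IEEEproof}

\section{Sensitivity computation: An exchange argument}
\label{sec:sensitivity}

\subsection{Comparison of two charging profiles}

Fix $z\in\R^{T}$ and two nonempty sets $\cC=\cC(a,b)$ and $\cC'=\cC(a',b')$.
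In this subsection and the next, subscripts denote time slots, and
\[
x:=\Pi_{\cC}(z),\qquad x':=\Pi_{\cC'}(z),\qquad\sigma_{t}:=|a_{t}-a_{t}'|.
\]

\begin{lem}[One-sided comparison]\label{lem:exchange}
At least one of $x-x'\preceq\sigma$ and $x'-x\preceq\sigma$ holds.
\end{lem}
\begin{IEEEproof}
If both fail, there are slots $s\neq t$ and a number $h>0$ with
\[
x_{s}-x_{s}'\geq\sigma_{s}+h,\qquad x_{t}'-x_{t}\geq\sigma_{t}+h.
\]
Let $v=h(e_{t}-e_{s})$. Its entries sum to zero, and
\begin{align*}
x_{s}-h & \geq x_{s}'\geq0, & x_{t}+h & \leq a_{t}'-\sigma_{t}\leq a_{t},\\
x_{t}'-h & \geq x_{t}\geq0, & x_{s}'+h & \leq a_{s}-\sigma_{s}\leq a_{s}'.
\end{align*}
Thus $x+v\in\cC$ and $x'-v\in\cC'$. By~\eqref{eq:opt},
$\ip{x'-z}{v}\leq0\leq\ip{x-z}{v}$, so that $\ip{x'-x}{v}\leq0$. But
\[
\ip{x'-x}{v}=h(x_{t}'-x_{t})+h(x_{s}-x_{s}')>0,
\]
a contradiction.
\end{IEEEproof}

\begin{IEEEproof}
(of Theorem~\ref{thm:sens}) The statement is symmetric in $\cC$ and $\cC'$, so
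by Lemma~\ref{lem:exchange} we may assume $x-x'\preceq\sigma$. Summing the
identity $|u|=2u^{+}-u$ over the entries of $x-x'$ gives
\begin{align*}
\norm{x-x'}_{1} & =2\sum_{t}(x_{t}-x_{t}')^{+}-(b-b')\\
 & \leq2\norm{a-a'}_{1}+|b-b'|.
\end{align*}
The bound on $\Delta^{*}$ follows from $\norm{\cdot}\leq\norm{\cdot}_{1}$.
\end{IEEEproof}

\begin{rem}
This proof also bypasses a misstatement in~\cite[Lemma~21]{htp}, which asserts
that $\sum_{t}\norm{\partial x/\partial a_{t}}_{1}\leq2$ under strict
complementary slackness. For $z=(10,10,0)$, $b=3$, and $a$ near $(1,1,5)$,
that condition holds and $x=(a_{1},a_{2},3-a_{1}-a_{2})$, so the sum
equals~$4$. The subsequent argument in~\cite{htp} needs only that each term is
at most~$2$, which is true.
\end{rem}

\subsection{The exact sensitivity}

The three theorems are now proved. The comparison lemma yields a little more
if the positive and negative entries of $x-x'$ are kept apart.

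\begin{prop}\label{prop:exact}
Under Definition~\ref{def:ev}, if $T\geq2$, then
\[
\Delta^{*}=\sqrt{(\delta r)^{2}+(\delta r+\delta E)^{2}}.
\]
\end{prop}
\begin{IEEEproof}
Let $\cC\sim\cC'$, and assume again that $x-x'\preceq\sigma$. The positive
entries of $x-x'$ sum to some $P\leq\delta r$. The absolute values of its
negative entries sum to $N=P+b'-b\leq\delta r+\delta E$. The upper bound
follows from $\norm{x-x'}^{2}\leq P^{2}+N^{2}$.

For equality, take $b=1+\delta r$, $b'=b+\delta E$, and
\[
a=(\delta r,b'),\qquad a'=(0,b'),\qquad z=(\delta r,1),
\]
padded with zeros if $T>2$. Then $z\in\cC$ and $\cC'=\{a'\}$, so that
$x-x'=(\delta r,-\delta r-\delta E)$.
\end{IEEEproof}

The simulations in~\cite{htp} use $\delta r=13.2$~kW and $\delta E=12$~kW. For
these values $2\delta r+\delta E=38.4$~kW, whereas
$\Delta^{*}\approx28.45$~kW. The noise scale can thus be lowered by about
$26\%$ with the same privacy guarantee.

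\subsection{Revisited: Suboptimality for EV charging}

\begin{IEEEproof}
(of Corollary~\ref{cor:ev}) Since $\nabla U(y)=(d+y/m)/m$, we may take
$\rho=\sqrt{n}\,r_{\max}$, $G=\gamma B/n$, and $L=\gamma^{2}/n^{2}$. Put
$\tau=T\Delta/(n\epsilon)$, and choose $K=\lceil\tau^{-1/2}\rceil$ and
$c=\rho/H$. The right-hand side of~\eqref{eq:subopt} becomes
\[
6\eta\gamma r_{\max}\bigl(BK^{-1/2}+\gamma\tau K^{3/2}/\sqrt{2}\bigr).
\]
If $\tau\leq1$, then $\tau^{-1/2}\leq K\leq2\tau^{-1/2}$, and the expression
in parentheses is at most $(B+2\gamma)\tau^{1/4}$. If $\tau>1$, the claimed
bound holds at every feasible point. Indeed, $\cX$ has diameter at most
$2\rho$ and $\norm{\nabla f}\leq\sqrt{n}\,G$ on $\cX$, so that
$f\leq2\rho\sqrt{n}\,G=2\gamma r_{\max}B$ there.
\end{IEEEproof}

\section{Conclusions}

We have derived the privacy, suboptimality, and sensitivity guarantees of Han,
Topcu, and Pappas from the first-order optimality condition of the Euclidean
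projection. The sensitivity bound, which was the long part of the analysis,
reduces to one exchange between two time slots. Since the two projections are
compared directly, it never matters which constraints are active or whether
they are degenerate. The exchange does use the fact that a charging set is a
box cut by a single sum constraint, and other families of constraints would
need their own comparison argument.

\appendices

\section{Proof of Lemma~\ref{lem:sum}}

For the analysis only, let the algorithm perform an iteration $K+1$ with the
same noise scale. Let $g_{k}$ consist of $n$ copies of $\hat{p}^{(k)}$, so
that $x_{k+1}=\Pi_{\cX}(x_{k}-\alpha_{k}g_{k})$. For $2\leq k\leq K+1$, the
noise $w_{k}$ is symmetric and independent of $x_{k}$. In polar coordinates,
\[
\E\norm{w_{k}}^{2}
=\lambda^{2}\,\frac{\int_{0}^{\infty}u^{T+1}e^{-u}\,du}
{\int_{0}^{\infty}u^{T-1}e^{-u}\,du}=T(T+1)\lambda^{2}.
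\]
Therefore $\E[g_{k}\mid x_{k}]=\nabla f(x_{k})$ and
\[
\E\norm{g_{k}}^{2}\leq n(G^{2}+2T^{2}\lambda^{2})\leq H^{2}.
\]

Let $x^{*}$ minimize $f$ on the compact set $\cX$, and put
$V_{k}=\E\norm{x_{k}-x^{*}}^{2}$, so that $0\leq V_{k}\leq4\rho^{2}$ for
$k\geq2$. Convexity gives $\ip{\nabla f(x_{k})}{x_{k}-x^{*}}\geq f(x_{k})$.
Together with~\eqref{eq:nonexp}, this yields
\begin{align*}
V_{k+1} & \leq\E\norm{x_{k}-x^{*}-\alpha_{k}g_{k}}^{2}\\
 & \leq V_{k}-2\alpha_{k}\E f(x_{k})+\alpha_{k}^{2}H^{2}.
\end{align*}
Dividing by $2\alpha_{k}$ and summing, we obtain
\[
\sum_{k=2}^{K+1}\E f(x_{k})
\leq\sum_{k=2}^{K+1}\frac{V_{k}-V_{k+1}}{2\alpha_{k}}
+\frac{H^{2}}{2}\sum_{k=2}^{K+1}\alpha_{k}.
\]
Since $1/\alpha_{k}$ is increasing, the first term on the right is at most
\[
\frac{V_{2}}{2\alpha_{2}}+\sum_{k=3}^{K+1}\frac{V_{k}}{2}
\Bigl(\frac{1}{\alpha_{k}}-\frac{1}{\alpha_{k-1}}\Bigr)
\leq\frac{2\rho^{2}}{\alpha_{K+1}}=\frac{2\rho^{2}}{c}\sqrt{K+1}.
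\]
The second term is at most $cH^{2}\sqrt{K+1}$, because
$\sum_{k=1}^{K+1}k^{-1/2}\leq2\sqrt{K+1}$. Adding the two bounds proves the
lemma.

\end{document}
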